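# An Analog Feedback Associative Memory Without Hidden Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**—To store real-valued vectors in the continuous Hopfield network, Atiya and Abu-Mostafa made two changes at once: they added hidden neurons, and they gave up symmetric weights. We ask what each change achieves alone, for sigmoids that are strictly convex on the left and strictly concave on the right. We prove that $N$ neurons with asymmetric weights, none of them hidden, can store almost every set of $\lfloor N/2\rfloor$ vectors as exponentially stable equilibria. Each neuron can be made purely excitatory or purely inhibitory. Under an independence condition on the neuron gains, we characterize the sets that can be stored with exponential stability. Symmetric networks behave quite differently. With $J$ hidden neurons and more than $J$ visible ones, their guaranteed capacity is exactly $J+1$, and the storable sets have positive measure exactly up to $2J+2$ vectors. Without hidden neurons, they therefore fail on almost every set of three vectors. The stability results are local, and the weights may be large.

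## I. INTRODUCTION

Hopfield's continuous network [1] has real-valued states, so it is a natural candidate for remembering real-valued vectors. Making given vectors equilibria is a linear problem in the weights. The difficulty is to make them attractive. Pineda's learning method [2] places the equilibria without controlling their stability. Atiya and Abu-Mostafa [3] showed that, with symmetric weights, each memory excludes all others from whole regions of the state space. They then passed to an asymmetric ring of layers, and proved that $J$ saturated hidden neurons suffice for any $J+1$ vectors.

Later work obtained stable analog memories by numerical optimization of recurrent networks [4] and by training large autoencoders [5]. The closest study of networks without hidden neurons is that of Cohen and Lengyel [6]. They analyze the minimum-norm weights for random patterns, with a fixed threshold and nonsaturating activations, using replica and random matrix approximations. They find a critical load for stability that depends on the activation and the pattern distribution, and vanishes for some of them. To our knowledge, no stable capacity proportional to the number of visible neurons has been proved for almost all analog data.

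The limitation in [3] assumes symmetry, while the remedy uses both asymmetry and hidden neurons. Which of the two does the work? We show that asymmetry alone gives a capacity proportional to the size of the network. Under symmetry, by contrast, additional visible neurons are useless once they outnumber the hidden ones. For $M$ vectors, $I$ visible neurons, $J<I$ hidden neurons and $N=I+J$, the results are as follows.

| Weights | Almost every set can be stored | The storable sets have positive measure |
|---|---|---|
| arbitrary | if $M\le N/2$ | only if $M\le N+1$ |
| symmetric | if and only if $M\le J+1$ | if and only if $M\le 2J+2$ |

For symmetric weights and $J=0$, the parameter count in [3] places the last threshold at $(N+3)/2$. Its true value is 2.

The design draws on control theory. Our obstruction to storage is a form of the Hautus test [7]. Simultaneous stabilization of generic systems was studied by Ghosh and Byrnes [8]. Perturbing a degenerate feedback in order to place poles is an idea from [9], [10]. Those genericity theorems do not cover our systems, whose linearizations differ only by diagonal factors. Our new step uses these factors as addresses: one strong feedback loop gives every memory its own adjustable column in a reduced Jacobian.

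Section II describes the network and the obstruction. Section III gives the design, and Section IV extends it to heteroassociative memory. Section V treats the capacity with and without symmetry, and Section VI concludes.

## II. THE NETWORK

We consider

$$\dot u=-u+Wf(u)+\theta ,\qquad u\in\mathbb R^N, \tag{1}$$

where $f$ acts componentwise and $x=f(u)$ is the vector of outputs. As in [3], self-connections are allowed. Throughout, $f$ is continuously differentiable, $f(0)=0$, $f(\pm\infty)=\pm1$, and $f'$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. An example is $\tanh$.

It follows that $f'>0$, that $f'$ takes no value more than twice, and that a line meets the graph of $f$ at most three times. Since $|t|f'(t)\le 2|f(t)-f(t/2)|$, we also have

$$t f'(t)\to0\quad\text{as } |t|\to\infty. \tag{2}$$

A vector in $(-1,1)^I$ is *stored* if it is the visible part of the output at an asymptotically stable equilibrium. "Almost every" refers to Lebesgue measure on $M$-tuples of vectors. In proofs we may therefore treat the potentials as independent Gaussian variables.

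Let $x^m=f(u^m)$, $m=1,\dots,M$, be the desired outputs of all $N$ neurons. The *gain vector* of memory $m$ is $f'(u^m)$, and $\Lambda_m$ is the diagonal matrix with these entries. The Jacobian at $u^m$ is $-\mathrm{Id}+W\Lambda_m$. Thus an equilibrium at $u^m$ is exponentially stable exactly when all eigenvalues of $W\Lambda_m$ have real part below 1. It is unstable if one has real part above 1.

Until Section V there are no hidden neurons. Let $V$ be the span of the differences $x^m-x^1$, and let $r=\dim V$. A single vector is stored by $W=0$, so assume $r\ge1$. Call the set *consistent* if some linear map on $V$ sends each $x^m-x^1$ to $u^m-u^1$. This is necessary for storage, and automatic when $r=M-1$.

For a consistent set, let the columns of $X$ be a basis of $V$, and let the columns of $U$ be their images. The vectors are equilibria if and only if

$$WX=U,\qquad \theta=u^1-Wx^1. \tag{3}$$

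We call $z\in\mathbb C$ a *forced eigenvalue* of memory $m$ if

$$\Lambda_mUv=zXv\quad\text{for some nonzero } v\in\mathbb C^r. \tag{4}$$

This notion depends only on the data.

**Theorem 1:** If $W$ satisfies (3), every forced eigenvalue of memory $m$ is an eigenvalue of $W\Lambda_m$.

*Proof:* We have $\Lambda_mW(Xv)=z\,Xv$ with $Xv\ne0$, and $\Lambda_mW$ is similar to $W\Lambda_m$. ∎

For example, let $e_i$ be the coordinate vectors, let $a>0$, and take the three memories $f(a)e_1$, $f(a)e_2$, $f(a)e_3$. The direction $e_1-e_2$ gives the third one the forced eigenvalue

$$z_0=af'(0)/f(a)>1. \tag{5}$$

These vectors cannot be stored, even with asymmetric weights.

## III. DESIGNING THE NETWORK

Theorem 1 concerns one Jacobian at a time, whereas a single $W$ must stabilize all $M$ of them. We show that this creates no further obstruction under the following assumption.

*Gain condition:* The $M$ gain vectors remain linearly independent after any $r+1$ coordinates are deleted.

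In particular, this requires $N\ge M+r+1$. Let $E$ be the $(r+1)\times r$ matrix formed by the identity followed by a zero row. The first lemma is classical.

**Lemma 1:** For every real $(r+1)\times r$ matrix $C$ there is a real column $h$ such that each nonzero eigenvalue $z$ of $[C,h]$ satisfies $Cv=zEv$ for some $v\neq0$.

*Proof:* We use the pole placement theorem [7], [11] in this form. Let $A$ be a real square matrix, $e$ a real vector, and $\mathcal U$ the largest $A$-invariant subspace in $\ker e^T$. Then, for some real $h$, the map induced by $A+he^T$ on the quotient by $\mathcal U$ is nilpotent.

Take $A=[C,0]$ and $e=e_{r+1}$. Each nonzero eigenvalue of $[C,h]$ then has an eigenvector in the complexification of $\mathcal U$. That eigenvector has the form $Ev$, and $[C,h]Ev=Cv$. ∎

The second lemma supplies the addresses $\Lambda_m b$.

**Lemma 2:** Assume the gain condition. Let $T\subset\mathbb C^N$ be a finite union of images of polynomial maps on $\mathbb C^{r+1}$, and suppose $T$ is closed under scalar multiplication. Then there are a vector $b$ with positive entries, a real $(r+1)\times N$ matrix $P$, and real vectors $q_1,\dots,q_M$ such that

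$$PX=E,\qquad P\Lambda_mb=0,\qquad q_l^TX=0,\qquad q_l^T\Lambda_mb=\delta_{lm}, \tag{6}$$

and $Pt\ne0$ for every nonzero $t\in T$.

*Proof:* Enlarge $T$ to include the complex range of $X$, and put $d=r+1$. Let $G$ have the gain vectors as columns. Any $N-d$ rows of $G$ have rank $M$. Appending generic real columns therefore gives an $N\times(N-d)$ matrix $\tilde G$ in which any $N-d$ rows are independent. Let $\mathcal L$ be its complex column space.

Call a vector $b$ with nonzero entries *bad* if $t=\operatorname{diag}(b)\ell$ lies in $T$ for some nonzero $\ell\in\mathcal L$. The set $Z$ of zero coordinates of $\ell$ has at most $N-d-1$ elements. Fix $Z$, and scale $\ell$ and $t$ so that the first nonzero coordinate of $\ell$ is 1. Then $\ell$ lies in an affine space of dimension $N-d-|Z|-1$, and $b_i=t_i/\ell_i$ for $i\notin Z$.

Counting $\ell$, $t$ and the remaining coordinates of $b$, we see that the bad vectors lie in finitely many images of rational maps in

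$$(N-d-|Z|-1)+d+|Z|=N-1$$

variables. The $N$ components of such a map are algebraically dependent. Hence some nonzero polynomial vanishes on all bad vectors. It cannot vanish on the whole positive orthant, so some positive $b$ is not bad.

Let $\mathcal K$ be the real column space of $\operatorname{diag}(b)\tilde G$. It has codimension $r+1$, its complexification meets $T$ only at zero, and it contains the independent vectors $\Lambda_mb$. Since $\mathcal K\cap V=0$, we can choose $P$ with kernel $\mathcal K$ and $PX=E$. For the same reason, the columns of $X$ and the vectors $\Lambda_mb$ are jointly independent, which gives the $q_l$. ∎

**Theorem 2:** A consistent set satisfying the gain condition can be stored as exponentially stable equilibria, without hidden neurons, if and only if all its forced eigenvalues have real part below 1.

More precisely, for every $\delta>0$ there is a solution $W$ of (3), of rank at most $r+1$, such that each eigenvalue of each $W\Lambda_m$ is within $\delta$ of zero or of a forced eigenvalue of memory $m$. If $V$ contains no coordinate vector, each column of $W$ can also be made entirely positive or entirely negative.

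*Proof:* Necessity is Theorem 1. For the rest, the design is as follows.

1) Apply Lemma 2, taking for $T$ the union, over all $m$ and $i$, of the images of
$$(z,v)\mapsto(\Lambda_mU-zX)v\qquad\text{and}\qquad (z,v)\mapsto ze_i-Xv.$$

2) For each memory separately, put $C_m=P\Lambda_mU$ and obtain $h_m$ from Lemma 1.

3) For a small $\epsilon>0$, set

$$L=[\,U,\ \epsilon^{-1}b\,],\qquad R=P+\epsilon\sum_{l=1}^M h_lq_l^T,\qquad W=LR. \tag{7}$$

By (6), $WX=LE=U$, so the equilibria are exact for every $\epsilon$. The nonzero eigenvalues of $W\Lambda_m$ are those of $R\Lambda_mL$. Again by (6),

$$R\Lambda_mL=[\,C_m+O(\epsilon),\ h_m\,]. \tag{8}$$

Thus memory $m$ sees its own column $h_m$, while the columns chosen for the other memories have a vanishing effect.

Let $z$ be a nonzero eigenvalue of $[C_m,h_m]$. By Lemma 1, there is $v\ne0$ with

$$0=(C_m-zE)v=P(\Lambda_mU-zX)v .$$

The vector $(\Lambda_mU-zX)v$ lies in $T$, so it is zero. Hence $z$ is forced. Continuity of eigenvalues in (8) proves the spectral claim, and with it sufficiency.

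Finally, $\epsilon W\to bp^T$, where $p^T$ is the last row of $P$. If $p_i=0$, then $Pe_i=Ev=PXv$ for some real $v$. Since $e_i-Xv\in T$, this gives $e_i\in V$. If $V$ contains no coordinate vector, all $p_i$ are therefore nonzero, and column $i$ of $W$ has the sign of $p_i$ for small $\epsilon$. ∎

**Theorem 3:** If $M\le N/2$, almost every set of $M$ vectors in $(-1,1)^N$ can be stored as exponentially stable equilibria without hidden neurons. The weight matrix can have rank at most $M$, with each neuron purely excitatory or purely inhibitory. At the same time, all eigenvalues of all $M$ Jacobians can be arbitrarily close to $-1$.

*Proof:* For $M=1$, take a small positive matrix of rank one. Let $M\geq 2$, and let $X$ have the columns $x^l-x^1$, $l\geq 2$. Almost surely all its maximal minors are nonzero. Hence $r=M-1$, the set is consistent, and $V$ contains no coordinate vector.

The gains $f'(u_i^m)$ are independent and have no atoms. So all $M\times M$ minors of the gain matrix are almost surely nonzero. As $N-(r+1)\ge M$, the gain condition holds.

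We claim that, almost surely,

$$\operatorname{rank}[\,\Lambda_mU,\ X\,]=2r\qquad\text{for every } m. \tag{9}$$

The rank does not depend on the basis of $V$, so take the differences from memory $m$. The product of row $i$ with a fixed nonzero real vector $(v,w)$ is

$$\sum_{l\ne m}\Big(v_lf'(u_i^m)(u_i^l-u_i^m)+w_l\big(f(u_i^l)-f(u_i^m)\big)\Big).$$

Choose $l$ with $(v_l,w_l)\ne0$, and fix all potentials except $u_i^l$. The product vanishes only when $(u_i^l,f(u_i^l))$ lies on a certain line, which has probability zero. The rows are independent random vectors, so each new row almost surely reduces any nonzero kernel left by the earlier rows. Since $N\ge2r$, this proves (9).

By (9) there are no forced eigenvalues, and Theorem 2 applies. ∎

*Remarks:*

a) For two memories, $x^1$ has a forced eigenvalue only if the ratio $f'(u_i^1)(u_i^2-u_i^1)/(x_i^2-x_i^1)$ is the same at every neuron where they differ. Under the gain condition, nothing else remains of the forbidden regions of [3].

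b) In Theorem 3 the matrices $W\Lambda_m$ can have spectral radius below 1. The same weights then also store the vectors under the discrete-time update $u\mapsto Wf(u)+\theta$.

c) For $M\geq 3$, no design can have weights bounded uniformly in the data. If three memories approach the example of Section II, bounded weights would have a limit point with the eigenvalue (5), which is incompatible with stability along the sequence.

## IV. HETEROASSOCIATIVE MEMORY

The heteroassociative memory of [3] has two data layers and at least one saturating layer. We show that the data layers suffice. The resulting architecture is that of Kosko [12], except that the forward and backward weights are chosen separately.

**Theorem 4:** Consider two visible layers, each with at least $2M$ neurons, and with no connections within a layer. Almost every set of $M$ pairs of vectors can be stored as exponentially stable equilibria.

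*Proof:* We may assume $r=M-1\ge1$. Use subscripts $k=1,2$ for the layers, and form $X_k,U_k$ from the differences to the first memory. Almost surely each layer satisfies the gain condition and (9). We suppress the memory index $m$ in $\Lambda_k$, $C_k$, $h_k$ and $B_k$ below.

Apply Lemma 2 to layer 1, with $T$ the union over $m$ of the ranges of $\Lambda_1U_1$. Each $C_1=P_1\Lambda_1U_1$ then has rank $r$. Next apply it to layer 2, with $T$ the union over $m$ of the images of

$$(\zeta,w)\mapsto(\zeta\Lambda_2U_2E^TC_1-X_2)w. \tag{10}$$

Put $C_2=P_2\Lambda_2U_2$. Form $L_k,R_k$ as in (7), with the columns $h_k$ still to be chosen, and set

$$W_{12}=L_1R_2,\qquad W_{21}=L_2R_1 .$$

Then $W_{12}X_2=U_1$ and $W_{21}X_1=U_2$, so the pairs are equilibria for suitable thresholds. The nonzero eigenvalues of $(W\Lambda)^2$ are those of $(R_1\Lambda_1L_1)(R_2\Lambda_2L_2)$. By (8), this product tends to $B_1B_2$, where $B_k=[C_k,h_k]$. It suffices to make $B_1B_2$ nilpotent for each memory.

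Suppose $B_1C_2v=zEv$ with $z\ne0$ and $v\neq0$. Write $C_2v=Ew+\lambda e_{r+1}$, so that

$$C_1w+\lambda h_1=zEv .$$

If $\lambda=0$, then $v=z^{-1}E^TC_1w$ and $P_2(\Lambda_2U_2v-X_2w)=0$. By (10) we get $\Lambda_2U_2v=X_2w$, contradicting (9). If $\lambda\ne0$, scale $v$ so that $\lambda=1$. Then $h_1=zEv-C_1w$ lies in the image of a polynomial map in $r$ variables, and hence in a fixed hypersurface of $\mathbb C^{r+1}$.

Choose a real $h_1$ outside this hypersurface and outside the range of $C_1$. Then no such $z,v$ exist, and $B_1$ is invertible. The last column of $B_1B_2=[B_1C_2,\ B_1h_2]$ is arbitrary, so Lemma 1 makes this matrix nilpotent. ∎

In particular, almost every set of $\lfloor N/4\rfloor$ vectors can be stored with neither hidden neurons nor self-connections.

## V. THE CAPACITY OF THE NETWORK

We now allow $I$ visible and $J$ hidden neurons. The *profile* of neuron $i$ is $u_i=(u_i^1,\dots,u_i^M)$, and $x_i=f(u_i)$. We regard both as linear functionals on

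$$H=\Big\{c\in\mathbb R^M:\ \sum_m c_m=0\Big\}.$$

Put $x(c)=\sum_m c_mx^m$ and $u(c)=\sum_m c_mu^m$. After eliminating the thresholds, the equilibrium equations read

$$Wx(c)=u(c)\qquad\text{for all } c\in H. \tag{11}$$

Each neuron defines a skew form $\omega_i=x_i\wedge u_i$ on $H$, that is,

$$\omega_i(c,d)=(x_i\cdot c)(u_i\cdot d)-(x_i\cdot d)(u_i\cdot c).$$

The linear functionals on skew forms correspond to the skew $M\times M$ matrices $A$ with zero row sums. The value of $A$ on $\omega_i$ is $x_i^TAu_i$.

**Lemma 3:** An affine function on skew forms that is not identically zero is nonzero at $\omega_i$ for almost every profile $u_i$.

*Proof:* It suffices to show that the level sets of $x_i^TAu_i$ are null when $A\neq0$. Suppose row $l$ of $A$ is nonzero. As a function of $u_i^l$ alone,

$$x_i^TAu_i=(Au_i)_l\,f(u_i^l)-(Ax_i)_l\,u_i^l+\text{constant}. \tag{12}$$

The two coefficients do not involve $u_i^l$, and the first is almost surely nonzero. The function then takes each value at most three times. ∎

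### A. Arbitrary Weights

**Theorem 5:** Let $N=I+J$.

(i) Almost every set of $\lfloor N/2\rfloor$ vectors can be stored.

(ii) If $J<I$, the storable sets of $M\ge N+2$ vectors have measure zero.

(iii) If $J=0$ and $N\ge3$, there is a nonempty open family of sets of $N$ vectors that cannot be stored.

*Proof:* (i) By Fubini's theorem, almost every choice of visible data has a hidden completion to which Theorem 3 applies.

(ii) It suffices to take $M=N+2$, so that $\dim H=N+1\le2I$. If the set is stored, some nonzero $c\in H$ has $x(c)=0$, and then $u(c)=0$ by (11). So the functionals $x_i,u_i$ of the visible neurons have a nonzero common kernel.

Reveal the visible neurons one at a time. If the current kernel contains independent vectors $c,d$, then $\omega_i(c,d)\ne0$ almost surely by Lemma 3, and its dimension drops by two. A kernel of dimension one is almost surely removed by $u_i$. After $I$ steps the kernel is almost surely zero.

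(iii) Take $x^m=f(a)e_m$ for $m=1,\dots,N$, with $a>0$, and put $\gamma=a/f(a)$. For nearby data, the solutions of (3) are $W=W_0+K\nu^T$ with $K\in\mathbb R^N$ arbitrary. Here $W_0$ and the normal $\nu$ to $V$ depend continuously on the data, and equal $\gamma\,\mathrm{Id}$ and $(1,\dots,1)^T$ at the given set. We have

$$\det(z\Lambda_m^{-1}-W)=\det(z\Lambda_m^{-1}-W_0)-\nu^T\operatorname{adj}(z\Lambda_m^{-1}-W_0)K .$$

Suppose stored sets converge to the given one. Along a subsequence, $(1,K)/\|(1,K)\|$ tends to a unit vector $(\kappa_0,\dots,\kappa_N)$. The polynomial above, divided by $\|(1,K)\|$, tends to

$$s^{N-2}\Big(\kappa_0st-t\sum_{1\le i\le N,\ i\ne m}\kappa_i-s\kappa_m\Big),\qquad s=\frac z{f'(0)}-\gamma,\quad t=\frac z{f'(a)}-\gamma .$$

This limit vanishes at the point $z_0>1$ of (5), whereas the approximating polynomials have no zeros in $\operatorname{Re}z>1$. By Hurwitz's theorem, it is identically zero. The polynomials $st$, $t$, $s$ are linearly independent, so $\kappa_0=\kappa_m=0$ for every $m$. This is a contradiction. ∎

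### B. Symmetric Weights

Define the following forms on $H$, with the sums taken over all neurons:

$$\Omega=\sum_i\omega_i,\qquad Q^m(c)=\sum_i\left(\frac{(x_i\cdot c)^2}{f'(u_i^m)}-(x_i\cdot c)(u_i\cdot c)\right).$$

The next lemma combines the standard condition for a symmetric solution of a matrix equation [13] with the stability test used in [3].

**Lemma 4:** If a symmetric network has $u^1,\dots,u^M$ as asymptotically stable equilibria, then $\Omega=0$ and every $Q^m$ is positive semidefinite. If $\Omega=0$ and every $Q^m$ is positive definite, then some symmetric network has them as exponentially stable equilibria.

*Proof:* By (11),

$$\Omega(c,d)=x(c)^T(W-W^T)x(d),\qquad Q^m(c)=x(c)^T(\Lambda_m^{-1}-W)x(c).$$

The Jacobian is similar to $-\Lambda_m^{1/2}(\Lambda_m^{-1}-W)\Lambda_m^{1/2}$. This proves the first statement.

For the second, definiteness makes $c\mapsto x(c)$ injective on $H$. Let $\Pi$ be the orthogonal projection onto its image $V$. Define $F$ by $Fx(c)=u(c)$ and $F=0$ on $V^\perp$. Since $\Omega=0$, the matrix $\Pi F$ is symmetric. Hence

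$$W=F+F^T-\Pi F-\rho(\mathrm{Id}-\Pi)$$

is symmetric and satisfies (11). Each $\Lambda_m^{-1}-W$ is positive definite on $V$, and therefore on $\mathbb R^N$ when $\rho$ is large. ∎

Following [3], we obtain stability by saturation. Here the saturated neurons must also cancel the skew form.

**Lemma 5:** Let some neurons have given profiles, with forms $\Omega_0$ and $Q_0^m$. Let $\sigma_1,\dots,\sigma_n\in\{\pm1\}^M$, and let $H_0$ be their common kernel in $H$. Suppose that $\Omega_0$ vanishes on $H_0\times H_0$, that every $Q_0^m$ is positive definite on $H_0$, and that one of the following holds:

(a) $H_0=0$;

(b) the derivative of $\Omega_0$ with respect to the given profiles is onto the space of skew forms on $H$.

Then $n$ neurons can be added so that $\Omega=0$ and every $Q^m$ is positive definite. The given profiles are unchanged in case (a), and are changed arbitrarily little in case (b).

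*Proof:* Give added neuron $j$ the profile $u_j=\tau\sigma_j+w_j$, with $w_j$ bounded and $\tau\to\infty$. Put $\mu=(f(\tau)-f(-\tau))/2$, which tends to 1. By (2), as functionals on $H$,

$$x_j=\mu\sigma_j+o(1/\tau),\qquad u_j=(\tau/\mu)x_j+w_j+o(1),$$

uniformly for bounded $w_j$. Hence $\omega_j\to\sigma_j\wedge w_j$.

Also $\rho_j^m=1/f'(u_j^m)-\tau/\mu$ tends to infinity, by (2). Completing the square shows that neuron $j$ contributes to $Q^m(c)$ at least

$$\tfrac12\rho_j^m(x_j\cdot c)^2-o(1)\|c\|^2. \tag{13}$$

Since $\Omega_0$ vanishes on the common kernel of the $\sigma_j$, we can choose the $w_j$ so that

$$\Omega_0+\sum_j\sigma_j\wedge w_j=0 .$$

Regard the left side as a function of the $w_j$ in case (a), and of the given profiles in case (b). In either case its derivative is onto. Restrict it to an affine slice on which the derivative is invertible. It has degree $\pm1$ on small balls about its zero, and $\Omega$ converges to it uniformly on those balls. So $\Omega$ has exact zeros for large $\tau$, and they converge to the chosen parameters.

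Suppose that at these zeros $Q^m(c_\tau)\le0$ for some fixed $m$, along a sequence of unit vectors $c_\tau\to c$. By (13), $x_j\cdot c_\tau\to0$ for every added neuron, so $c\in H_0$. Again by (13), $Q_0^m(c)\le0$. This is a contradiction. ∎

**Theorem 6:** A symmetric network with $J$ hidden neurons can store every set of $J+1$ vectors. If $J<I$, there is a nonempty open family of sets of $J+2$ vectors that it cannot store.

*Proof:* For $M=J+1$, the sign vectors $2e_j-(1,\dots,1)^T$, $j=1,\dots,J$, have zero common kernel in $H$. Apply Lemma 5(a) to the visible profiles, and then Lemma 4.

For the second statement, take the visible vectors $0,f(a)e_1,\dots,f(a)e_{J+1}$, with $a>0$, numbered from zero. The visible neurons contribute

$$f(a)\left(\frac{f(a)}{f'(0)}-a\right)\sum_{l=1}^{J+1}c_l^2$$

to $Q^0(c)$. This is negative definite on $H$, and the contribution remains so for nearby data. Since $\dim H=J+1$, some nonzero $c\in H$ is annihilated by all $J$ hidden output profiles. The hidden neurons contribute nothing at $c$, so $Q^0(c)<0$. Lemma 4 excludes storage. ∎

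It remains to find where the storable sets become a null family.

**Theorem 7:** Let $J<I$. With symmetric weights, the storable sets of $M$ vectors have measure zero if $M\ge2J+3$. They contain a nonempty open family if $M\le2J+2$.

*Proof:* For the first statement it suffices to take $M=2J+3$, so that $\dim H=2n$ with $n=J+1\le I$. If $\Omega=0$, the sum of the visible $\omega_i$ is also a sum of $J$ forms of rank at most two. Its $n$th exterior power therefore vanishes. Since $\omega_i\wedge\omega_i=0$, this says

$$\sum_{1\le i_1<\dots<i_n\le I}\omega_{i_1}\wedge\dots\wedge\omega_{i_n}=0 .$$

As a function of $I$ arbitrary skew forms, the left side is affine in each argument and is not identically zero. Applying Lemma 3 to one neuron at a time shows that it is nonzero for almost all visible data.

For the second statement it suffices to take $M=2J+2$. We choose hidden profiles satisfying Lemma 5(b), and let the *visible* neurons saturate. The derivative is computed in a limit where it becomes combinatorial, as in the tropical method for secant dimensions [14]. The limit follows the familiar decomposition of a complete graph into double stars.

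*The hidden profiles.* Label the memories $k^+$ and $k^-$, for $k=0,\dots,J$. For $j=1,\dots,J$ put

$$S_j=\{k^+:k<j\}\cup\{k^-:k>j\},\qquad T_j=\{k^-:k<j\}\cup\{k^+:k>j\}.$$

Hidden neuron $j$ has potential $0$ at $j^+$, potential $\beta$ at $j^-$, potential $s$ on $S_j$, and potential $t$ on $T_j$. Here

$$t\to-\infty,\qquad s=-1/f'(t),\qquad \beta=-\sqrt{|s|/f'(s)} .$$

By (2),

$$t/s\to0,\qquad s/\beta\to0,\qquad |\beta|f'(s)\to0,\qquad |\beta|f'(t)\to\infty. \tag{14}$$

*The derivative is onto.* Let $A$ be a skew matrix with zero row sums that annihilates the range of the derivative of $\Omega_0$. Write $\Delta(v,w)=f(w)-f(v)-f'(v)(w-v)$. Differentiating (12), we obtain

$$\sum_m A(l,m)\,\Delta(u_j^l,u_j^m)=0\qquad\text{for all } j,l. \tag{15}$$

For $v\in\{s,\beta\}$, relations (2) and (14) give $\Delta(v,0)\to1$ and $\Delta(v,w)\to0$ for $w\in\{t,s,\beta\}$. On the other hand, $\Delta(t,\beta)\to\infty$, while $\Delta(t,w)$ stays bounded for $w\in\{0,t,s\}$. Divide the equations with $l\in T_j$ by $\Delta(t,\beta)$, and discard those with $l=j^+$. The system (15) then tends to

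$$A(l,j^+)=0\quad(l\in S_j\cup\{j^-\}),\qquad A(l,j^-)=0\quad(l\in T_j).$$

Up to skew symmetry, the only entries not covered are $A(0^+,0^-)$ and the entries $A(k^-,0^+)$ and $A(k^+,0^-)$ with $k\ge1$. The row sums at $k^-$ and $k^+$ force the latter to vanish. The row sum at $0^+$ then removes the former.

The limiting linear system thus has only the zero solution. Full column rank is an open condition, so the same holds for (15) when $|t|$ is large.

*Stability.* Choose $J+1$ linearly independent sign vectors that take opposite values at $k^+$ and $k^-$ for every $k$. For instance, for $i=0,\dots,J$, let $\sigma_i(k^+)=1$ exactly when $k\le i$. Their common kernel $H_0$ has the basis

$$c^{(k)}=e_{k^+}+e_{k^-}-e_{0^+}-e_{0^-},\qquad k=1,\dots,J.$$

Hidden neuron $j$ takes the values $s$ and $t$ on every pair other than its own. So $x_j$ and $u_j$ both annihilate $c^{(k)}$ for $k\ne j$. For large $|t|$ we also have

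$$x_j\cdot c^{(j)}=f(\beta)-f(s)-f(t)>0,\qquad u_j\cdot c^{(j)}=\beta-s-t<0 .$$

On $H_0$, the functionals $x_j$ and $u_j$ are therefore multiples of the $j$th coordinate, with opposite signs. Hence $\Omega_0$ vanishes on $H_0\times H_0$, and every $Q_0^m$ is positive definite on $H_0$.

*An open family.* Fix such a $t$. Lemma 5(b) supplies $J+1$ neurons, which we declare visible. Give any remaining visible neurons constant profiles, which contribute nothing to the forms. Now $\Omega=0$, all $Q^m$ are positive definite, and the derivative with respect to the hidden profiles is still onto.

By the implicit function theorem, every sufficiently small change of the visible data can be compensated by a small change of the hidden profiles that keeps $\Omega=0$. Positive definiteness persists, and Lemma 4 stores the changed set. ∎

## VI. CONCLUSIONS

Hidden neurons are not needed for stable analog storage. With asymmetric weights, $N$ neurons store almost every set of $\lfloor N/2\rfloor$ vectors, and under the gain condition forced eigenvalues are the only obstruction to exponential stability for a consistent set. With symmetric weights and fewer hidden than visible neurons, the hidden neurons alone determine the capacity: $J+1$ vectors can always be stored, and more than $2J+2$ almost never.

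For asymmetric networks a factor of two remains. Without hidden neurons and for $N\ge3$, the largest size at which almost every set can be stored lies between $\lfloor N/2\rfloor$ and $N-1$, and we have not determined it. Nor do the proofs bound the basins of attraction or exclude spurious attractors.
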